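# Tiling Networks That Never Widen: Exact Expressive Power and Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *tiling* algorithm and its extension *MTiling-real* build strictly layered threshold networks, widening each layer with ancillary neurons until it is faithful. Their convergence proofs guarantee one corrected error per layer. We ask what remains possible above a faithful layer of $K$ neurons if no later layer may be wider. We show that such layers compute exactly the non-bijective maps of the $K$-cube and the permutations that commute with complementation. Any assignment of $M\le K$ classes to any $n$ prototypes can be realized in $O(1+n\log M/(K^2\log n))$ layers. This bound is optimal for every set of prototypes, and it holds even when the prototypes fill the cube, so that no neuron is spare. We also determine the optimal depth in terms of the number of remaining errors when $K$ is at least polylogarithmic in $n$, and show that tasks with small branching programs need only polynomial depth.

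## 1 Introduction

The *tiling* algorithm of Mézard and Nadal [15] constructs a network in which each layer sees only the layer beneath it. Parekh, Yang and Honavar [16] extended it to real-valued attributes and $M$ classes. Each layer of their *MTiling-real* network contains $M$ master neurons and enough ancillary neurons to be *faithful*, meaning that patterns of different classes receive different outputs. They prove that each new layer can correct at least one error, and they prune redundant ancillary neurons to keep the layers small.

A layer in such a network has two jobs. It must keep the classes apart, and it must advance the classification. The algorithm buys as many neurons as the first job requires, so a layer may be wider than its predecessor even after pruning. We ask whether this is ever necessary, and how much depth it costs to forbid it.

The difficulty is greatest when the patterns produce all $2^K$ outputs of a layer of $K$ neurons. Every neuron of the next layer then seems to be needed for faithfulness alone. We show that the same width nevertheless suffices, and that the depth can be brought within a constant factor of the counting bound.

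### 1.1 Narrow Networks

The *tower* algorithm [7] uses one neuron per layer but connects every layer to the input. On $K$ binary attributes it becomes strictly layered, with width $K+1$, if each layer also copies the input. For ReLU networks approximating continuous functions, one neuron beyond the input dimension is necessary [8].

For stochastic networks, Sutskever and Hinton [18] approximate any distribution on the $K$-cube with $O(2^K)$ layers of width $K+1$, by moving probability from one vertex at a time. Le Roux and Bengio [11] use width $K$ and about $2^K/K$ layers. The elementary operations in section 2.2 are deterministic relatives of theirs, and the slow construction in Theorem 2 is in the same spirit.

Nontrivial bijective threshold layers go back at least to Arimoto [1]. We know of no earlier description of what their compositions compute.

### 1.2 Storage Capacity

Baum [4] memorized patterns in general position by enclosing groups of them between parallel hyperplanes. Lupanov [12] computed every Boolean function of $K$ variables with an asymptotically optimal number of threshold gates, using exponentially wide layers. Maass [13] used related ideas to shatter a particular set of $\Omega(W\log W)$ patterns with $W$ weights.

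Vershynin [19] and Rajput *et al.* [17] showed that suitably wide deep networks memorize $n$ well separated patterns. Their bounds on the number of weights exceed $n$ by at least a polylogarithmic factor. Baldi and Vershynin [2] showed, under conditions on the layer sizes, that $L$ layers of width $K$ compute $2^{\Theta(LK^3)}$ functions. Such a count does not say that a prescribed labeling is among them.

Our main result (Theorem 4) uses $O(K^2+n/\log n)$ weights for two classes. It applies to every set of $n$ binary patterns and to every width from the input dimension upward. On the full cube it gives depth $\Theta(2^K/K^3)$ at the least possible width.

Section 2 introduces the model. Section 3 determines what layers of fixed width can compute. Section 4 treats layers that are wide compared with $\log n$, and section 5 removes this assumption. Section 6 considers structured tasks, and section 7 lists the questions that remain.

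## 2 Preliminaries

### 2.1 Layers and Prototypes

A *threshold logic unit* (TLU) outputs 1 if an affine function of its inputs, called its net input, is nonnegative. Otherwise it outputs 0. The bipolar convention of [16] is equivalent. A *network* is a sequence of one or more layers of TLUs, each reading only the preceding layer. Its *depth* is the number of layers, and its *width* is the size of the largest one. A value is carried through a layer by a neuron that copies it.

Suppose that a faithful layer of $K$ neurons has been built on some dataset, possibly with real-valued attributes. Its distinct outputs are the *prototypes*. They form a set $X\subseteq\{0,1\}^K$, and each has a well defined class. A dataset with $K$ binary attributes can itself serve as $X$.

A network *classifies* $X$ if, on each prototype of class $j$, neuron $j$ is the only one among the first $M$ output neurons to fire. Reading these neurons as a winner-take-all group then gives the same answer. We say that a prototype *occupies* the vertex of the cube to which the layers built so far have sent it.

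### 2.2 Guarded Assignments

Let $Q$ be a subcube, that is, a set obtained by fixing some coordinates. A *guarded assignment* on $Q$ specifies a bit $b_i$ and a threshold function $h_i$ for each coordinate $i$. It replaces $x_i$ by $b_i$ if $x\in Q$ and $h_i(x)=1$, and otherwise keeps $x_i$. All conditions refer to the old value of $x$.

**Lemma 1** *A guarded assignment on a subcube of $\{0,1\}^K$ is computed by one layer of $K$ TLUs.*

**Proof:** Threshold functions on the cube are closed under negation. They are also closed under conjunction and disjunction with a literal, as one sees by giving the literal a large additional weight and adjusting the bias. The indicator $g$ of $Q$ is a conjunction of literals. Hence $x_i\vee(g\wedge h_i)$ and $x_i\wedge\neg(g\wedge h_i)$ are threshold functions. □

In particular, one layer can send a vertex $a$ to any vertex $b$ while fixing every vertex other than $a$. We call this a *move*.

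### 2.3 A Counting Bound

**Lemma 2** *Let $X\subseteq\{0,1\}^K$ have $n\ge2$ elements. Networks of width $K$ and depth $L$ compute at most $n^{6K^2L}$ different maps on $X$. This remains true if layers may contain winner-take-all groups of at most $n$ neurons.*

**Proof:** We use the standard fact that the signs $(-,0,+)$ of $p$ linear forms in $d$ variables take at most $(2p+1)^d$ values. Fix the behavior of the earlier layers. The behavior of a TLU is determined by the signs of $n$ forms in its $K+1$ weights. That of a group of $g$ neurons is determined by the signs of $n\binom g2$ forms in $g(K+1)$ weights. In either case each neuron contributes a factor of at most $n^{3(K+1)}\le n^{6K}$. □

### 2.4 Notation

Width of the given layer: $K$
Number of prototypes: $n\le 2^K$
Number of classes: $M\ge2$
Bits needed to number the prototypes: $\lambda=\lceil\log n\rceil$
Inner product over $GF(2)$: $\langle u,v\rangle$

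Logarithms are to base 2, and all implied constants are absolute. A map of the cube is *odd* if complementing all its input bits complements all its output bits.

## 3 Networks of Fixed Width

Moves are the basic layers that lose information. The basic layers that lose none turn out to permute two pairs of opposite vertices. Together these generate everything that width $K$ allows.

### 3.1 Expressive Power

**Theorem 1** *A map of $\{0,1\}^K$ into itself is computed by a network of width $K$ if and only if it is not a bijection or it is an odd permutation. An odd permutation requires at most $2^{K-1}$ layers.*

**Proof:** Howie [10] proved that every non-bijective map of a finite set into itself is a composition of maps that each change the position of just one element. These are moves, so Lemma 1 settles this case.

For bijections we use bipolar coordinates. If a network of width $K$ computes a bijection, then each layer is a bijection, and each neuron fires on exactly half of the cube. A neuron with nonnegative bias fires on at least one of $x$ and $-x$, for every $x$. A neuron with negative bias fires on at most one. In either case it must fire on exactly one. Thus every layer is odd, and so is the network.

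For the converse, let $c$ be a vertex and consider the neuron with net input

$$(K-1)x_i-c_i\,(c\cdot x). \tag{1}$$

At $x=\pm c$ this equals $-x_i$. Elsewhere $|c\cdot x|\le K-2$, so it has the sign of $x_i$. The neuron therefore flips coordinate $i$ exactly at $\pm c$.

Given $a\ne b$, form a layer $\rho_{a,b}$ by using (1) with $c=a$ when $a_i\neq b_i$, and with $c=b$ otherwise. If $b=-a$, it exchanges $a$ and $-a$. Otherwise it performs the cycle $a\to b\to-a\to-b\to a$. All other vertices are fixed.

Let $\pi$ be an odd permutation with $\pi(a)=b\ne a$. None of $\pm a,\pm b$ is fixed by $\pi$. Hence $\rho_{a,b}^{-1}\pi$ is odd and fixes $\pm a$ as well as every fixed point of $\pi$. Induction writes $\pi$ as a product of at most $2^{K-1}$ layers. □

**Theorem 2** *If $M\le K$, every labeled set of $n$ prototypes is classified by a network of width $K$ and depth at most $n$. For $X=\{0,1\}^K$, the fraction of labelings that any narrower network can classify tends to 0 as $K\to\infty$.*

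**Proof:** Choose one prototype in each nonempty class as its *sink*. Move every other prototype to the sink of its class. In the last layer, let neuron $j$ recognize the sink of class $j$.

For the second statement, Lemma 2 allows at most $2^{6K^3}$ first layers. A layer with fewer than $K$ neurons is faithful for at most $M^{2^{K-1}}$ of the $M^{2^K}$ labelings. □

Consequently, the least width of a network for any dataset is the larger of $M$ and the least size of a faithful first layer.

### 3.2 Example

Let $K=2$, with classes $\{00,11\}$ and $\{01,10\}$. The layer $(x_1\wedge\neg x_2,\ x_2\wedge\neg x_1)$ moves $11$ to $00$. The layer $(x_1\wedge x_2,\ x_1\vee x_2)$ then moves $10$ to $01$, and a third layer recognizes the two sinks. Thus width 2 suffices for exclusive-or. However, no network of width 2 computes $(x_1,\ x_1\oplus x_2)$, because this permutation is not odd.

## 4 Networks with Spare Neurons

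Theorem 2 spends a whole layer on each prototype. We now develop a faster method for networks whose width $w$ is comfortably larger than their number $m$ of inputs. Throughout this section $m$ is sufficiently large.

The method combines three known ideas. As in [6], patterns are hashed to rows, and the labels within a row are recovered from a short key by inner products. As in [12], rows are grouped according to the values stored in them. As in [4], each group is recognized by a pair of neurons.

### 4.1 Storing Tables

Call a function with $O(m)$ input and output bits *easy* if it has both a network of width $O(m)$ and depth $m^{O(1)}$ and a network of width $m^{O(1)}$ and depth $O(1)$. The parity of $k$ bits takes two layers of width $k$, so inner products over $GF(2)$ are easy.

A fixed polynomial of degree less than $12m$ over $GF(2^{20m})$, evaluated at an $m$-bit string padded with zeros, is also easy.

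- For the narrow network, use Horner's rule with shift-and-add multiplication. This needs $O(m)$ bits of storage and $m^{O(1)}$ Boolean operations.
- For the shallow network, regard the input as an integer polynomial with coefficients 0 and 1, and evaluate it at $2^{12m^2}$. For $j<12m$, the $j$th power of this integer displays the coefficients of the $j$th power of the polynomial. A product of $N$ integers of $N$ bits has threshold circuits of constant depth and size $N^{O(1)}$ [9]. The desired value is a fixed $GF(2)$-affine function of the lowest bits of these coefficients.

**Lemma 3** *Let $B\le2^m$ be a power of two. Let $\mathcal D$ be a family of at most $2^{5m}$ subsets of $\{0,1\}^m$, each of size at most $2mB$. There are easy functions $r:\{0,1\}^m\to\{0,\dots,B-1\}$ and $v:\{0,1\}^m\to GF(2)^{20m}$ such that, for every $D\in\mathcal D$ and every $b$, the vectors $v(x)$ with $x\in D$ and $r(x)=b$ are linearly independent.*

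**Proof:** Choose two independent random polynomials of the kind just described. Let $r$ consist of $\log B$ bits of the value of the first, and let $v$ be the value of the second. Each polynomial takes independent uniform values at any $12m$ points.

Fix $D$ and $b$. The probability that at least $12m$ elements of $D$ have $r(x)=b$ is at most

$$\binom{|D|}{12m}B^{-12m}\le\left(\frac{3|D|}{12mB}\right)^{12m}\le2^{-12m}.$$

Given an $r$ with fewer such elements, their vectors are dependent with probability at most $2^{12m}2^{-20m}=2^{-8m}$. There are at most $2^{6m}$ pairs $(D,b)$, so some choice succeeds for all of them. □

**Lemma 4** *Let $w\ge80m$ and $J\le2^{3m}$. Let $D_1,\dots,D_J\subseteq\{0,1\}^m$ have total size $S$, and let $z_1,\dots,z_J$ be bit strings of a common length at most $w/4$. The bitwise OR of the strings $z_j$ with $x\in D_j$ can be computed from $x$ by an easy function followed by $O(1+S/w^2+J/w)$ layers of width at most $3w/4$.*

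**Proof:** Let $B$ be the largest power of two with $B\le2^m$ and $20mB\le w/4$. Split each $D_j$ into as few *batches* of size at most $mB$ as possible. Either $B=2^m$ and no splitting is needed, or $mB>w/160$. Hence there are $O(J+S/w)$ batches.

There are at most $2^{5m}$ sets $D\cup\{x\}$ with $D$ a batch and $x\in\{0,1\}^m$. Apply Lemma 3 to these sets. Let $\Phi(x)$ consist of $B$ blocks of $20m$ bits, with $v(x)$ in block $r(x)$ and zeros elsewhere. One layer of conjunctions computes $\Phi(x)$ from $r(x)$ and $v(x)$.

The vectors $\Phi(y)$, for $y\in D\cup\{x\}$, are independent over $GF(2)$. Their matrix has an odd minor of full order, so they are independent over the reals as well. Thus $\Phi(x)$ lies outside the real span of $\Phi(D)$ whenever $x\notin D$. A generic vector $\omega_D$ orthogonal to that span therefore satisfies

$$\omega_D\cdot\Phi(x)=0\iff x\in D.$$

Let $p_D$ and $p'_D$ be the TLUs with net inputs $\pm\,\omega_D\cdot\Phi(x)$. Then $p_D+p'_D-1$ is the indicator of $D$.

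Keep $\Phi(x)$ and an output register $y$, initially zero. Process $\lfloor w/8\rfloor$ batches in each pair of layers. The first layer computes their neurons $p_D,p'_D$. The second sets $y_i$ to 1 exactly when

$$y_i+\sum_D(p_D+p'_D-1)\ge1,$$

where the sum is over the current batches whose strings have a 1 in position $i$. The encoding, the test neurons and the register each take at most $w/4$ neurons. □

We call the values of the function $r$ *rows*.

**Lemma 5** *There is a constant $A\ge100$ with the following property. Let $r,v$ be given by Lemma 3 with $B=R$, and let $1\le\mu\le m$. Give each row $b$ arbitrary keys $\kappa_1(b),\dots,\kappa_\mu(b)\in GF(2)^{20m}$. The $\mu$ bits $\langle\kappa_i(r(x)),v(x)\rangle$ are computed by a network of width $w$ and depth*

*(a) $O(1+R\mu/w^2+\mu2^{m/8}/w)$ if $w\ge m^A$;*

*(b) $O(R\mu/w^2+2^{m/4})$ if $w\ge Am$.*

*In particular, arbitrary $\mu$-bit labels on any $k$ points of $\{0,1\}^m$ can be computed within these bounds, with $R$ replaced by $k/m$.*

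**Proof:** Cut each key into at most 160 pieces of at most $\lceil m/8\rceil$ bits. For each index $i$, each piece and each possible value of that piece, form the set of rows whose $i$th key has that value there. Associate with this set a string of $20m\mu$ bits that holds the value in the corresponding position and zeros elsewhere. Lemma 4, applied to the input $r(x)$, retrieves all the keys, with

$$J\le160\mu2^{\lceil m/8\rceil},\qquad S\le160\mu R.$$

We carry $v(x)$ along and finish with the inner products.

In case (a) all keys fit in the register, and we use the shallow networks for the easy functions. In case (b) we treat one index $i$ at a time and use the narrow networks, keeping $x$ and the finished bits in $2m$ further neurons. Each of the $\mu$ passes takes $m^{O(1)}+O(R/w^2+2^{m/8})$ layers. In both cases the width is at most $w$ if $A$ is large enough.

For the last statement, let $R$ be the least power of two that is at least $\max(1,k/m)$. Apply Lemma 3 to the single set of $k$ points. The vectors $v(x)$ within each row are independent, so the equations $\langle\kappa_i(r(x)),v(x)\rangle=\text{label}_i(x)$ can be solved for the keys. □

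### 4.2 Convergence Proof

Regard the first $M$ coordinates of a prototype as the outputs of the master neurons. The prototype is an *error* if these differ from its target output. The convergence theorem of [16] removes $e$ errors in at most $e$ layers. The next theorem gives the optimal number of layers.

**Theorem 3** *Suppose that $M\le\min(K,n)$ and $K\ge(4\lambda)^A$, and that $X$ contains at most $e$ errors, where $1\le e\le n$. Then $X$ is classified by a network of width $K$ and depth*

$$O\!\left(1+\frac{e\log(nM/e)}{K^2\log n}\right). \tag{2}$$

*If exactly one master fires on each prototype, some labeling of $X$ with at most $e$ errors requires depth of this order.*

**Proof:** By Theorem 2 we may assume for the upper bound that $n$ is large. Put $m=2\lambda$, $\mu=\lceil\log M\rceil$ and $w=\lfloor K/2\rfloor\ge m^A$.

We first compress the prototypes to distinct strings of $m$ bits, following [14, 17]. Two distinct bipolar vectors of length $K$ make an angle of at least $2/\sqrt K$. A Gaussian hyperplane through the origin therefore separates them with probability at least $1/(2\sqrt K)$. By the union bound, some layer of $K_1=\lceil4\sqrt K\ln n\rceil$ TLUs is injective on $X$. A random parity of its outputs distinguishes a given pair with probability $1/2$, so some $m$ parities distinguish all pairs. They take two layers of width $mK_1\le w$.

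Alongside this, compute the binary index of the class proposed by the masters. Each of its bits is an OR of master outputs. From now on we keep this index, the compressed string and any intermediate results in the other half of the layer. Identify prototypes with their compressed strings, and let $F$ be the set of errors.

*Case 1: $e\le n^{3/4}$.* Apply Lemma 4 with $D_j$ the set of errors of class $j$. Let $z_j$ consist of a flag bit equal to 1 followed by the index of $j$. In $O(1+e/K^2)$ layers this recognizes the errors and supplies their classes. Since $\log(nM/e)\ge\frac14\log n$, the depth is within (2).

*Case 2: $e>n^{3/4}$.* We first recognize a small superset of $F$, using a filter in the manner of [5, 6]. Let $R$ be the least power of two that is at least $e/m$. Apply Lemma 3 with $B=R$ to the sets $F\cup\{x\}$, for $x\in X$.

Put $\varphi=\lceil\log(2n/e)\rceil\le m$. Give each row $\varphi$ independent keys, each uniform among the vectors orthogonal to $v(x)$ for all errors $x$ in that row. All $\varphi$ inner products vanish on $F$. For $x\in X\setminus F$, the vector $v(x)$ lies outside the span of the vectors of the errors in its row, so its inner products are independent unbiased bits. Hence, for some choice of keys, the set $Z$ of prototypes on which they all vanish satisfies

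$$F\subseteq Z,\qquad |Z|\le e+n2^{-\varphi}\le2e.$$

Use Lemma 5(a) once to recognize $Z$, and once more to compute the classes on $Z$. The total depth is

$$O\!\left(1+\frac{e(\varphi+\mu)}{K^2\lambda}+\frac{\lambda n^{1/4}}K\right).$$

The first two terms sum to at least $\sqrt{e/\lambda}/K$, which dominates the third. Also $\varphi+\mu=O(\log(nM/e))$, so this is within (2).

In either case, three more layers select the new index on the recognized prototypes and the masters' index elsewhere, and decode it.

For the lower bound, put $k=\lceil e/2\rceil$ and $y=n(M-1)/k$. At least $\binom nk(M-1)^k\ge y^k$ labelings have exactly $k$ errors. Since $y\ge3/2$, we have $y^3\ge2y\ge nM/e$. By Lemma 2, a depth $L$ that serves all these labelings satisfies $6K^2L\log n\ge\frac e6\log(nM/e)$. □

## 5 The *Fixed-Width Tiling* Construction

When $K$ is close to $\log n$, the prototypes cannot be compressed and there are no spare neurons. We obtain working space by freeing *vertices* instead. A subcube of dimension about $K/2$ is a tiny fraction of the cube, so it can be emptied cheaply. A prototype sent into it has about $K/2$ coordinates at its disposal, and guarded assignments can act on these without disturbing any prototype outside. We call this subcube the *workspace*. The construction is summarized in Fig. 1.

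```
Algorithm: Fixed-Width Tiling

Input:  A labeled set X of prototypes of a layer of K neurons
Output: A network of width K that classifies X

begin
  1) Spread the prototypes over the cube with bijective layers
  2) Choose the sinks and the workspace, and move each
     exceptional prototype to the sink of its class
  3) for each remaining group of prototypes with a common prefix do
       a. Send the group into the workspace
       b. Compute its classes inside the workspace
       c. Send its members to their sinks
     end for
  4) Add an output layer that recognizes the sinks
end
```

Figure 1: The *Fixed-Width Tiling* Construction.

### 5.1 Convergence Proof

**Theorem 4** *Let $X\subseteq\{0,1\}^K$ be any set of $n$ prototypes, and let $2\le M\le\min(K,n)$. Every labeling of $X$ with $M$ classes is classified by a network of width $K$ and depth*

$$O\!\left(1+\frac{n\log M}{K^2\log n}\right).$$

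*All but a fraction $M^{-n/2}$ of the labelings require depth at least $n\log M/(12K^2\log n)$.*

**Proof:** The lower bound follows from Lemma 2. For the upper bound, Theorem 2 covers bounded $n$, and Theorem 3 with $e=n$ covers $K\ge(4\lambda)^A$. We may therefore assume that $n$ is large and $\lambda\le K<(4\lambda)^A$. Put

$$s=\left\lfloor\frac{\lambda}{16A}\right\rfloor,\quad t=\min(K,\lambda+s),\quad m=2s,\quad w=\lfloor K/4\rfloor,\quad\mu=\lceil\log M\rceil.$$

Then $Am\le K/8\le w$. Also $\mu\le m$, since $\mu=O(\log\lambda)$.

Call the first $\lambda-s$ coordinates of a vertex its *prefix*, and coordinates $\lambda-s+1,\dots,t$ its *address*. The address has at most $m$ bits.

*Step 1.* For distinct $i,j\ge2$, the update $x_i\leftarrow x_i\oplus x_j\oplus x_1$ is an odd permutation of three coordinates. By Theorem 1 it takes at most four layers, with the other coordinates copied. In the variables $y_i=x_i\oplus x_1$ it is the elementary operation $y_i\leftarrow y_i\oplus y_j$. By Gaussian elimination, $O(K^2)$ layers can therefore apply any invertible linear map to $(y_2,\dots,y_K)$ while preserving $x_1$.

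Choose this map uniformly at random. Two prototypes that differ in $x_1$ still do so afterward. For any other pair, the new difference in coordinates $2,\dots,K$ is a uniform nonzero vector. Thus a pair agrees in the first $t$ coordinates with probability at most $2^{1-t}$, and with probability 0 if $t=K$.

Call a prototype *ambiguous* if it now shares both its prefix and its address with another. The expected number of ambiguous prototypes is at most $n^22^{1-\lambda-s}\le2n2^{-s}$. Fix a map that achieves this bound.

*Step 2.* Choose one prototype of each nonempty class as its sink. Choose disjoint sets $U,U'$ of $w$ coordinates each, with $U$ containing the address. Let $G$ be the set of remaining coordinates, so that $|G|\ge K/2$.

Fixing the coordinates in $G$ divides the cube into $2^{|G|}$ subcubes, of which at most $M\le K$ contain a sink. One of the others contains at most

$$\frac n{2^{K/2}-K}\le2n2^{-s}$$

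prototypes. Take it as the workspace.

A prototype other than a sink is *exceptional* if it is ambiguous, lies in the workspace, or has the same prefix as a sink. At most $M2^{2s}\le n2^{-s}$ unambiguous prototypes are of the last kind. Hence $O(n2^{-s})$ moves send all exceptional prototypes to their sinks. The workspace is now empty.

*Step 3.* Group the prototypes that are not yet at sinks according to their prefixes. There are at most $2^{\lambda-s}\le2n2^{-s}$ groups, and the addresses within a group are distinct.

Consider a group of $k$ prototypes with prefix $p$. Apply one guarded assignment on the subcube with this prefix. It gives the coordinates in $G$ their workspace values, keeps the address, and sets the rest of $U\cup U'$ to zero. The group now occupies distinct vertices of the workspace. No other prototype has changed position, because no sink has prefix $p$.

By Lemma 5(b), some network of width $w$ and depth

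$$O\!\left(\frac{k\mu}{w^2m}+2^{s/2}\right)$$

maps the contents of $U$ on this group to the class index, padded with zeros. We simulate each of its layers by four guarded assignments on the workspace:

1. Clear $U'$.
2. Write the outputs of the layer, evaluated on $U$, into $U'$.
3. Clear $U$.
4. Copy $U'$ into $U$.

The second and fourth assignments only have to set bits to 1 when a threshold condition holds, so Lemma 1 applies. The coordinates in $G$ never change, and all vertices outside the workspace are fixed.

After the simulation, members of the group with the same class occupy the same vertex. At most $M$ moves send them to their sinks and leave the workspace empty for the next group.

*Step 4.* One layer recognizes the sinks. Summing over the groups, the total depth is

$$O\!\left(K^2+n2^{-s}\left(M+2^{s/2}\right)+\frac{n\mu}{w^2m}\right).$$

Here $M\le K=(\log n)^{O(1)}$ and $s=\Theta(\log n)$. The first two terms are therefore $n^{1-\Omega(1)}$. They are dominated by the last, which is $\Theta(n\log M/(K^2\log n))$. □

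Taking $n=2^K$ shows that the worst-case depth for $M$-class tasks on $K$ binary attributes, at width $K$, is

$$\Theta\!\left(2^K\log M/K^3\right).$$

By Theorem 2, no smaller width serves all such tasks when $K$ is large. Theorem 4 also applies to every larger width, since the prototypes can be padded with constant coordinates.

### 5.2 Restoring the Master Neurons

The hidden layers above do not report a provisional classification. If one is wanted, as in *MTiling-real*, adjoin $M$ masters to each hidden layer and regard its $K$ neurons as ancillary. The ancillary neurons ignore the new masters.

Every layer is faithful, because the final output is correct. If a layer misclassifies a prototype, let the next masters perform the guarded assignment that writes the target output on that prototype. On this prototype, and on all those already correct, only the right master has nonnegative net input. The number of errors therefore falls at every layer until it reaches zero. This gives a tiling network with the guarantee of [16], with $K$ ancillary neurons per layer and the depth stated in Theorem 3 or Theorem 4.

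## 6 Structured Tasks

Exponential depth on the full cube is unavoidable for most labelings. Structured labelings need far fewer layers, because the workspace can be used to enlarge itself.

A *threshold branching program* with $q$ states and $T\ge1$ steps starts in a fixed state. At each step it evaluates a TLU on the input pattern and passes to one of two states according to the result. The TLU and the two states may depend on the step and on the current state. The final state determines the class.

**Theorem 5** *If such a program classifies $\{0,1\}^K$ into $M\le K$ classes, so does a network of width $K$ and depth $O(Kq^2T)$.*

**Proof:** Let $c=\lceil\log(2q+1)\rceil$. If $K\le2c$, Theorem 2 gives depth $O(q^2)$, so assume $K>2c$. Let $Q_j$ be the subcube in which all but the last $j$ coordinates are zero. For $c\le j\le K-c$, say that *stage $j$* has been reached if:

- each nonempty class has its own sink in $Q_c$;
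- every pattern that started in $Q_{j+c}$ is at its sink;
- every other pattern is at its original vertex or at its sink.

To reach stage $c$, choose a representative of each of the at most $q$ nonempty classes. Move the other patterns of $Q_{2c}$ to their representatives. Then move any representatives outside $Q_c$ to vacant vertices of $Q_c$. This takes $O(q^2)$ layers.

At stage $j$, the set $Q_{j+c}\setminus Q_j$ is vacant. Use the $c$ coordinates preceding the last $j$ as a register. It has at least $2q$ nonzero values, which we use to encode a state together with the parity of the step number.

If $j<K-c$, the set $Q_{j+c+1}\setminus Q_{j+c}$ consists of $2^c$ subcubes, each obtained by fixing the first $K-j$ coordinates to a string $p$. Treat them in turn. One guarded assignment sends such a subcube into $Q_{j+c}$, keeping its last $j$ coordinates and writing the initial state in the register. Substituting $p$ into the program's TLUs makes them threshold functions of those $j$ coordinates.

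For each step and each state, use two guarded assignments on the part of $Q_{j+c}$ whose register holds that state and the current parity. The first writes the appropriate successor if the TLU fires. The second writes the other successor for the patterns that remain. Both reverse the recorded parity, so no pattern advances twice in one step. After $T$ steps, at most $q$ assignments send the patterns to their sinks.

Stage $j+1$ is thus reached in $O(2^cqT)=O(q^2T)$ layers. There are fewer than $K$ stages, and a last layer recognizes the sinks. □

A two-class tower of $L$ neurons is a program with $q=2$ and $T=L$. It can therefore be replaced by a strictly layered network of width $K$ and depth $O(KL)$. By Barrington's theorem [3], Boolean formulas of polynomial size have branching programs with five states and polynomially many steps. They too have networks of width $K$ and polynomial depth.

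## 7 Conclusions

Once a faithful layer with at least $M$ neurons has been found, a strictly layered network never needs a wider one. The only maps lost by fixing the width are the permutations that are not odd. For classification, the restriction costs at most a constant factor over the counting bound on depth, whatever the geometry of the prototypes.

Like the convergence theorems of [16], these results establish the existence of suitable weights. We have not shown that a perceptron-type rule finds them, and our constants are large. Three questions remain open.

- *Depth of Odd Permutations.* Theorem 1 gives $2^{K-1}$ layers, whereas Lemma 2 gives a worst-case lower bound of order $2^K/K^2$. A good estimate of the number of bijective layers might narrow this gap.

- *Few Errors in a Crowded Layer.* Theorem 3 assumes that $K\ge(4\lambda)^A$. We do not know whether the bound (2) holds for small $e$ when $K$ is close to $\log n$.

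- *The Leading Constant.* It would be interesting to know whether the worst-case depth for two classes on the full cube is asymptotic to $2^K/K^3$.
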